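# The Iterated-Logarithm Spectrum of Certified Active Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer that must certify the task-relevant state of a physical system pays for reliability with interaction. Two prices are familiar: a constant for noiseless systems, and order $\log(1/\alpha)$ for noisy systems at error level $\alpha$. We determine all the possibilities for finite controlled hypothesis models, with no assumption on supports, resets or reversibility. As $\alpha\to0$, the optimal worst-case expected cost is bounded, infinite, or asymptotic to $\kappa\log^{(k)}(1/\alpha)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm and $0<\kappa<\infty$. Every integer $k\ge1$ occurs. The integer counts how often the observer can commit to a wrong guess and still recover, and a graph algorithm computes it. A second integer governs zero-error observers that may abstain. Together the two determine the complexity up to constant factors, uniformly over all small error and abstention budgets. A staged observer attains these rates. The classification fails under hidden process noise, where every polynomial exponent occurs.

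## 1 Introduction

State identification has two classical theories. Without noise, an adaptive distinguishing experiment either does not exist or has a fixed finite cost. With noise, sequential testing gives a cost proportional to $\log(1/\alpha)$. Zhang and Xu (2026) place both in one quantity, the least worst-case expected cost $\mathsf{AO}_{\alpha,\beta}$ of reporting a task label with error probability at most $\alpha$ and abstention probability at most $\beta$. They characterize it for noiseless systems. For noisy systems they give an information lower bound and a certified-tree upper bound, and leave the gap open.

The gap hides infinitely many growth rates. Consider a lock whose code leaks through a noisy, reusable side channel, and which accepts three trial codes before it stops responding to trials. The side channel alone identifies the code at cost $\Theta(\log(1/\alpha))$. With the three trials, and at least five candidate codes, the optimal cost is
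$$\Theta\bigl(\log\log\log\log(1/\alpha)\bigr).$$
The pairwise relative-entropy bound is zero here, because a trial has infinite divergence.

Our first contribution is a complete classification. We attach two *recovery depths* $k$ and $k^\circ$ to every finite system. If they are infinite, exact identification has finite expected cost. Otherwise, for all small $\alpha$ and $\beta$,
$$\mathsf{AO}_{\alpha,\beta}\asymp\min\bigl\{\log^{(k)}(1/\alpha),\ \log^{(k^\circ)}(1/\beta)\bigr\},$$
where a term of depth zero is read as infinite. In particular, no system has cost $\sqrt{\log(1/\alpha)}$, $\log^*(1/\alpha)$ or $\log^2(1/\alpha)$.

Our second contribution is a first-order law on each of these scales. The ratio $\mathsf{AO}_{\alpha,0}/\log^{(k)}(1/\alpha)$ converges to a positive constant, and so does its zero-error counterpart. The constant is the ordinary logarithmic cost coefficient of an explicit subsystem.

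Our third contribution is an observer that attains the optimal order. It is a chain of $k$ confirmation stages, each forbidden to take any action that could disable the next. We also show that every admissible pair of depths occurs, and explain why the hierarchy is invisible in the classical models.

## 2 Problem formulation

### 2.1 Finite controlled hypothesis model

We use the model of Zhang and Xu (2026) with finitely many states, actions, observations and labels. There are $m$ hypotheses. Under hypothesis $h$, the system starts in a known state $z_0^h$. In state $z$, action $a$ costs $c(a)>0$, produces an observation $y\sim K(\cdot\mid z,a)$, and leads to the state $f(z,a,y)$. Each hypothesis therefore has one propagated state after each history. Hypotheses with different dynamics are covered by giving them disjoint state sets.

A policy is a deterministic function of the history. It ends by declaring a label or abstaining. The right label is $\tau(h)$. More generally, our results allow any set of right labels for each hypothesis and current state, which covers current-state recovery and reachability.

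A policy is *$(\alpha,\beta)$-valid* if, under every hypothesis, it declares a wrong label with probability at most $\alpha$ and abstains with probability at most $\beta$. The complexity is
$$\mathsf{AO}_{\alpha,\beta}=\inf_{\pi\text{ valid}}\ \max_h\ \mathbb E_h^\pi\Bigl[\sum_t c(A_t)\Bigr],\qquad \inf\varnothing=\infty .$$

A hypothesis is *live* if it gives the history positive probability. A *configuration* $q$ consists of the nonempty live set $H(q)$ and the propagated states of its members.

We treat a declaration as a free move with outcome "right" or "wrong". It leads to a *terminal* configuration, which records that outcome and the live hypotheses consistent with it. No move follows a terminal, so the outcome cannot be exploited. A *move* is an action or a declaration, and halting at a nonterminal configuration is abstention. A run *fails* if it does not end at a right terminal.

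Let $Q$ be the finite set of configurations reachable from the initial one, $q_0$. Write $K_h(\cdot\mid q,a)$ for the outcome law of move $a$ under $h\in H(q)$. A successor $q^{a,y}$ exists whenever some live hypothesis permits $y$. Fix $p\in(0,1/2]$ no larger than any positive outcome probability. Throughout, $C$ is a finite constant that depends only on the system and may change from line to line.

### 2.2 Recovery depth

For $X\subseteq Q$, an *$X$-move* is a move all of whose successors lie in $X$. An *$X$-policy* makes only $X$-moves. Define
$$F(X)=\Bigl\{q\in X:\ \inf_{X\text{-policies from }q}\ \sum_{h\in H(q)}\mathbb P_h(\text{fail})=0\Bigr\}.$$
From $F(X)$, the task can be solved with arbitrarily high reliability and with no possibility of leaving $X$. Let $Q^\circ$ be $Q$ without its wrong terminals.

**Definition 2.1 (Recovery depths).** Put $X_j=F^j(Q)$ and $X_j^\circ=F^j(Q^\circ)$ for $j\ge0$. The recovery depths are
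$$k=\sup\{j:q_0\in X_j\},\qquad k^\circ=\sup\{j:q_0\in X^\circ_j\}.$$

From $X_1$ the task is solvable. From $X_2$ the observer can make a highly reliable attempt whose failure still leaves the task solvable, and so on.

The map $F$ is monotone, $F(X)\subseteq X$, and $F(Q)\subseteq Q^\circ$. Hence $X_{j+1}\subseteq X_j^\circ\subseteq X_j$. Either both depths are infinite, or $k<|Q|$ and $k^\circ\in\{k-1,k\}$.

## 3 Active observability theory

### 3.1 Complete characterization of growth rates

For small $x>0$, let $\ell_1(x)=\log(1/x)$ and $\ell_{j+1}(x)=\log\ell_j(x)$. Set $\ell_j(0)=\infty$ and $\ell_0\equiv\infty$.

**Theorem 3.1 (Iterated-logarithm classification).** Every finite system satisfies one of the following.

1. $k=\infty$, and $\mathsf{AO}_{0,0}<\infty$.
2. $k<\infty$, and there are $C,\varepsilon_0>0$ such that, for all $\alpha,\beta\in[0,\varepsilon_0]$,
$$\frac1C\min\{\ell_k(\alpha),\ell_{k^\circ}(\beta)\}\ \le\ \mathsf{AO}_{\alpha,\beta}\ \le\ C\min\{\ell_k(\alpha),\ell_{k^\circ}(\beta)\}.$$

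The same holds if policies may randomize.

The theorem gives an automatic speed-up. For $j\ge1$, cost $o(\ell_j(\alpha))$ can always be improved to $O(\ell_{j+1}(\alpha))$. A cost that grows more slowly than every iterated logarithm can be improved to a constant, with no error at all.

It also shows that the two budgets do not reinforce each other. Up to a constant factor, an optimal observer spends only one of them.

### 3.2 Exit-time lower bound

Fix an $(\alpha,\beta)$-valid policy of finite expected cost. Let $N$ be its number of moves and $T=\max_h\mathbb E_hN$. Let $t(X)$ be the length of its shortest possible history ending outside $X$, however improbable that history is. Put $t(X)=\infty$ if there is none.

**Theorem 3.2 (Exit-time necessity).** For every $X$ containing $q_0$,
$$\eta\,p^{\,t(F(X))}\le m\Bigl(\alpha+\beta+\frac{T}{t(X)}\Bigr),\tag{1}$$
where $\eta>0$ depends only on the system.

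Once the policy has left $F(X)$, it must accept a fixed chance of failing or of continuing until it may leave $X$. It can therefore afford to leave $F(X)$ only after about $\log t(X)$ moves. Each application of $F$ produces one logarithm.

### 3.3 Exact leading constants

Suppose $q_0\in F(X)$. Let $\Psi_X(\varepsilon)$ be the infimum of the worst-case expected cost over $X$-policies that fail with probability at most $\varepsilon$ under every hypothesis.

**Theorem 3.3 (First-order law on every scale).** The limit $\kappa(X)=\lim_{\varepsilon\to0}\Psi_X(\varepsilon)/\log(1/\varepsilon)$ exists and is finite. Moreover,
$$\lim_{\alpha\to0}\frac{\mathsf{AO}_{\alpha,0}}{\ell_k(\alpha)}=\kappa(X_{k-1})>0\quad\text{if }1\le k<\infty,$$
$$\lim_{\beta\to0}\frac{\mathsf{AO}_{0,\beta}}{\ell_{k^\circ}(\beta)}=\kappa(X^\circ_{k^\circ-1})>0\quad\text{if }1\le k^\circ<\infty.$$

The leading constant thus depends only on the subsystem in which the first attempt takes place.

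The existence of $\kappa(X)$ cannot be obtained by repeating a good experiment, because the experiment may destroy the system. The proof instead rehearses each reversible piece of the experiment many times before moving past it.

## 4 Certified observer construction

### 4.1 Confirmation within a region

Fix $X$. A *pair* $(q,S)$ has $q\in X$ and $S\subseteq H(q)$. Its value is
$$v(q,S)=\inf_{X\text{-policies from }q}\ \sum_{g\in S}\mathbb P_g(\text{fail}).$$
The pair is *solvable* if its value is zero. We take $\eta\in(0,1]$ to be a lower bound on all positive values, over all $X$ and all pairs.

An $X$-move is *safe for $S$* if every successor pair $(q^{a,y},S\cap H(q^{a,y}))$ is solvable. It is *informative for $S$* if the laws $K_g(\cdot\mid q,a)$, $g\in S$, are not all equal. Solvability and safety both pass to subsets of $S$.

A *route* from $(q,S)$ is a path of safe uninformative moves, with outcomes possible under $S$, that ends at a right terminal or at a configuration with a safe informative move. The path may be empty.

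The confirmation policy maintains a set $S$ by the following *elimination rule with threshold $\varepsilon$*. Let $\Lambda_g$ be the likelihood under $g$ of the outcomes seen since the rule started. After each move, retain $g\in S$ if and only if
$$\Lambda_g>0\quad\text{and}\quad\Lambda_g\ge\varepsilon\max_{g'\in S}\Lambda_{g'}.$$
The policy plays a safe informative move if there is one, and otherwise the first move of a shortest route. It halts at a terminal, when $S$ is empty, or at a deadline.

**Theorem 4.1 (Logarithmic confirmation).** Let $(q,S)$ be solvable and $0<\varepsilon\le1/2$. With threshold $\varepsilon/(2m+1)$ and a deadline of $C\log(1/\varepsilon)$ moves, the confirmation policy is a well-defined $X$-policy. It fails with probability at most $\varepsilon$ under every $h\in S$.

### 4.2 Staged fallback

**Algorithm 1 (Recovery-depth observer).** In *error mode*, set $(V_j,d,\gamma)=(X_j,k,\alpha)$. In *abstention mode*, set $(V_j,d,\gamma)=(X^\circ_j,k^\circ,\beta)$. Assume $1\le d<\infty$.

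1. Put $\varepsilon_1=\gamma$ and $\varepsilon_j=1/\ell_{j-1}(\gamma)$ for $j\ge2$.
2. For $j=d,d-1,\dots,1$:
   - Readmit all live hypotheses and reset their likelihoods.
   - Run confirmation with $X=V_{j-1}$ and failure level $\varepsilon_j$.
   - If it declares a label, return that label.
3. Return an arbitrary label in error mode, and abstain in abstention mode.

**Theorem 4.2 (Staged fallback).** For small $\gamma>0$, Algorithm 1 has expected cost at most $C\ell_d(\gamma)$ under every hypothesis. It is $(\alpha,0)$-valid in error mode and $(0,\beta)$-valid in abstention mode.

Each fallback may take exponentially longer than the stage before it, but is entered so rarely that its expected cost is bounded.

### 4.3 Exact computation of the depths

**Theorem 4.3 (Depth computation).** The two chains, the depths and the routes can be computed in time polynomial in $2^m$ and the size of the configuration graph. They depend on the observation laws only through their supports and through which laws are equal.

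For a fixed number of hypotheses, this is polynomial time in the description of the system.

## 5 Evaluation on exactly solvable systems

### 5.1 Every depth occurs

**Single-use tests.** Take $n\ge0$ and $m\ge n+2$ hypotheses with distinct labels. A reusable unit-cost sensor has distinct laws $P_h$ with a common support. The observer may also ask at most $n$ questions of the form "is $h=i$?", which are answered exactly. In variant A, the sensor always works. In variant B, it works only while a question remains. Unavailable actions return a blank.

**One-way search.** An object is of type $0$ or $1$. The observer starts at station $n\ge1$ and may advance through stations $n-1,\dots,1$, without returning. A look at station $j$ produces a hit with probability $1/2$ if the type has the parity of $j$, and never otherwise.

**Proposition 5.1.** These systems have the following depths.

| System | $k$ | $k^\circ$ |
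|---|---|---|
| Single-use tests, variant A | $n+1$ | $n$ |
| Single-use tests, variant B | $n$ | $n$ |
| One-way search | $n$ | $n-1$ |

In variant A, $\mathsf{AO}_{\alpha,0}\sim\ell_{n+1}(\alpha)\big/\min_{h\ne g}D_{\rm KL}(P_h\|P_g)$.

Thus every finite pair of depths allowed by Section 2.2 occurs, and two hypotheses suffice for every $k\ge1$.

### 5.2 Collapse in the classical models

**Proposition 5.2.** We have $k\in\{0,1,\infty\}$ in each of the following cases:

1. observations are deterministic;
2. at every configuration, each action has the same support under all live hypotheses;
3. actions do not change the state.

Intermediate rates therefore require noise, conclusive observations and changing states together.

### 5.3 Hidden process noise

**Proposition 5.3.** Suppose state transitions may involve unobserved randomness. Then for every real $s>0$ there is a finite system with two hypotheses and $\mathsf{AO}_{\alpha,0}=\alpha^{-s+o(1)}$.

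The assumption that each hypothesis has a single propagated state cannot simply be dropped.

## 6 Related work

Zhang and Xu (2026) introduced $\mathsf{AO}_{\alpha,\beta}$ and an observer with a nominal stage and a fallback. Their pairwise lower bound is zero, infinite, or of order $\log(1/\alpha)$, so it does not separate any two depths $k\ge2$. Noiseless distinguishing experiments go back to Moore (1956) and Lee and Yannakakis (1994).

Sequential design and controlled sensing give logarithmic laws for repeatable experiments (Chernoff, 1959; Naghshvar and Javidi, 2013; Degenne and Serré, 2026) and for Markov observations with positive transition probabilities (Nitinawarat and Veeravalli, 2015). Kazeminajafabadi et al. (2026) study certification with irreversible probes and show that it can be impossible even when expected information diverges. They assume common supports, which is case 2 of Proposition 5.2.

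Verification research decides whether a goal can be achieved with probability one (almost surely) or with probability approaching one (limit-surely) in multiple-environment MDPs (Raskin and Sankur, 2014; van der Vegt et al., 2023; Chatterjee et al., 2025). Duan et al. (2021) decide asymptotically perfect detection using Bhattacharyya coefficients. Bordais and Raskin (2026) and Fijalkow et al. (2026) approximate values, the latter in posterior-deterministic POMDPs, which have the dynamics of Section 2.1.

One application of $F$ is a limit-sure problem. Theorems 4.1 and 4.3 adapt the method of these papers: sample safely and discard unlikely environments. What we add is that iterating $F$ determines the expected cost. For reachability, limit-sure winning is $k^\circ\ge1$ and almost-sure winning is $k^\circ=\infty$, so our depths form a hierarchy between the two notions.

The idea that a rarely entered stage can spend exponentially more is also known. It gives multiply exponential error decay in Gaussian feedback communication (Kramer, 1969; Gallager and Nakiboğlu, 2010) and iterated logarithms in round-limited equality testing (Brody et al., 2016). Those results concern particular problems with a prescribed number of rounds. Theorem 3.1 shows that, in an arbitrary finite system, this mechanism accounts for every unbounded sublogarithmic rate. We know of no earlier classification of this kind.

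The example behind Proposition 5.3 adapts a probabilistic-automaton gadget of Freivalds (1981) and Gimbert and Oualhadj (2010).

## 7 Limitations

The results concern expected cost and sufficiently small budgets. The constants may be large and $\varepsilon_0$ may be extremely small. The lower bound uses a finite observation alphabet.

Leading constants are proved only when one of the two budgets is zero. In general they are characterized as limits, without a closed formula. Large fixed abstention budgets are not treated.

## 8 Conclusion

The growth of active observability complexity is fixed by a discrete invariant: the number of reliable attempts that can be made in succession, each preserving the next. Constant cost and logarithmic cost are the two ends of a spectrum whose only other members are the iterated logarithms. A staged observer built from the same invariant is optimal in order throughout.

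## A Proofs

### A.1 Proof of logarithmic confirmation and depth computation

**Lemma A.1.** Every solvable pair $(q,S)$ with $S\neq\varnothing$ has a route.

*Proof.* Suppose it has none. Let $R$ be the set of configurations reachable from $q$ by safe uninformative moves and outcomes possible under $S$. Then $R$ contains no right terminal, and every safe move on $R$ is uninformative.

Take any $X$-policy. Until its first unsafe move, the run stays in $R$ and has the same law under all $g\in S$. Let $u$ be the common probability that an unsafe move is made. Runs without one fail.

An unsafe move has an outcome leading to an unsolvable pair $(q',S')$. This outcome has probability at least $p$ under each $g\in S'$. The failure probabilities therefore sum to at least $(1-u)+up\eta\ge p\eta$, contradicting solvability. ∎

**Lemma A.2.** Run the elimination rule with threshold $\varepsilon\le1/2$ alongside any policy, and let $h$ be initially retained. Each of the following events has $\mathbb P_h$-probability at most $m\varepsilon$:

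1. $h$ is dropped;
2. more than $C\log(1/\varepsilon)$ moves informative for the retained set are made while $h$ is retained.

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ reaches $1/\varepsilon$ with probability at most $\varepsilon$. Applied to each ratio $\Lambda_g/\Lambda_h$, it bounds the first event.

Choose $\rho\in(0,1)$ with $\sum_y\sqrt{K_g(y\mid q,a)K_h(y\mid q,a)}\le\rho$ whenever the two laws differ. Let $n_g$ count the moves so far at which $g$ was live and its law differed from that of $h$. Then
$$M_g=\rho^{-n_g}\sqrt{\Lambda_g/\Lambda_h}$$
is a nonnegative $\mathbb P_h$-supermartingale.

Put $n=\lceil 3\log(1/\varepsilon)/(2\log(1/\rho))\rceil$. Suppose more than $mn$ informative moves are made while $h$ is retained. At each, some retained $g$ differs from $h$. So at some time, $n_g\ge n$ with both $g$ and $h$ retained. Then $M_g\ge\rho^{-n}\sqrt\varepsilon\ge1/\varepsilon$. A union bound over $g$ finishes the proof. ∎

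*Proof of Theorem 4.1.* Let $\varepsilon'=\varepsilon/(2m+1)$. Safe moves and elimination preserve solvability, so Lemma A.1 makes the policy well defined. In particular, it never reaches a wrong terminal with a nonempty retained set. An uninformative move whose outcome is possible under the retained set leaves that set unchanged.

Fix $h\in S$ and divide time into windows of $|Q|$ moves. Call a window *good* if it contains an informative move, or if by its end the run has reached a right terminal or dropped $h$. A shortest route has fewer than $|Q|$ moves. Hence each window is good with conditional probability at least $p^{|Q|}$.

By the binomial Chernoff bound, a deadline of $O(\log(1/\varepsilon'))$ windows makes the number of good windows exceed the bound in Lemma A.2(2), except with probability $\varepsilon'$. Outside this event and the two events of Lemma A.2, the run has reached a right terminal. The failure probability is at most $(2m+1)\varepsilon'=\varepsilon$. ∎

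*Proof of Theorem 4.3.* For any family $W$ of pairs, define safety and routes with $W$ in place of the solvable pairs. Call $W$ *closed* if it is closed under shrinking $S$ and each member with $S\ne\varnothing$ has a route.

The solvable pairs form a closed family by Lemma A.1. The preceding proof uses only closedness, since a wrong terminal has no route. So every closed family consists of solvable pairs.

Start from all pairs. Repeatedly delete a pair with $S\ne\varnothing$ if it has no route in the current family, or if some $(q,S')$ with $S'\subset S$ has been deleted. No solvable pair is ever deleted, and the final family is closed. It is therefore exactly the family of solvable pairs, and it yields $F(X)$.

There are at most $|Q|2^m$ pairs, each route test is a graph search, and each chain stabilizes within $|Q|$ iterations. Only supports and equalities of laws are consulted. ∎

### A.2 Proof of the staged fallback theorem

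Stage $j$ starts in $V_j=F(V_{j-1})$, so Theorem 4.1 applies with all live hypotheses. The stage surely ends in $V_{j-1}$. It makes at most $C\log(1/\varepsilon_j)=C\ell_j(\gamma)$ moves.

For $j<d$, stage $j$ is entered with probability at most $\varepsilon_{j+1}=1/\ell_j(\gamma)$. The total expected cost is therefore at most $C\ell_d(\gamma)+Cd$.

For $j\ge2$ we have $V_{j-1}\subseteq Q^\circ$, so stage $j$ never declares wrongly. In error mode, a wrong output thus requires stage 1 to fail, which has probability at most $\alpha$. In abstention mode, $V_0=Q^\circ$ and no stage declares wrongly. Abstention requires stage 1 to fail, which has probability at most $\beta$. ∎

### A.3 Proof of the exit-time lower bound

Let $u=t(F(X))\le t(X)$. We may assume $u<\infty$. Choose a possible history $w$ of length $u$ ending at some $q\notin F(X)$. Every $g\in H(q)$ has $\mathbb P_g(w)\ge p^u$.

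If $u=t(X)$, then $p^u\le\mathbb P_g(N\ge t(X))\le T/t(X)$, which gives (1).

Otherwise $q\in X$. Continue the policy from $w$, and halt it if the total length reaches $t(X)-1$. By the definition of $t(X)$, this continuation is an $X$-policy. Its failure probabilities over $g\in H(q)$ therefore sum to at least $\eta$. It fails only if the original policy fails or $N\ge t(X)$. Hence
$$\eta p^u\le\sum_g\bigl[\mathbb P_g(\text{fail})+\mathbb P_g(N\ge t(X))\bigr].$$
The original policy stops almost surely, so it fails with probability at most $\alpha+\beta$. Markov's inequality now gives (1). ∎

### A.4 Proof of the classification theorem

**Upper bounds.** If $k=\infty$, the chain stabilizes at a set $X=F(X)\subseteq Q^\circ$ containing $q_0$. Repeat confirmation in $X$ with $\varepsilon=1/2$, readmitting all live hypotheses each time, until a label is declared. This never errs and has finite expected cost.

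If $k<\infty$, combine Theorem 4.2 with $\mathsf{AO}_{\alpha,\beta}\le\min\{\mathsf{AO}_{\alpha,0},\mathsf{AO}_{0,\beta}\}$.

**Lower bounds.** Take $\varepsilon_0\le\eta/(4m)$ and a valid policy of finite expected cost. Its worst-case expected cost is at least $(T-1)\min_ac(a)$, so it suffices to bound $T$.

**Lemma A.3.** Let $d\ge1$, $V_{j+1}=F(V_j)$ for $j\ge1$, and $q_0\in V_d\setminus V_{d+1}$. Fix $C_0$. Let $\gamma>0$ be sufficiently small, and suppose
$$t(V_1)\ge\ell_1(\gamma)/C_0,\qquad T\le C_0\ell_d(\gamma).$$
If $d\ge2$, suppose also that $\alpha+\beta\le2/\ell_1(\gamma)$. Then, with $C$ depending also on $C_0$,
$$t(V_j)\ge\ell_j(\gamma)/C\quad(1\le j\le d),\qquad T\ge\ell_d(\gamma)/C .$$

*Proof.* Write $\ell_j=\ell_j(\gamma)$, and suppose the bound on $t(V_j)$ holds for some $j<d$. Since $\ell_d\le\log\ell_j$, inequality (1) gives, for small $\gamma$,
$$\eta p^{\,t(V_{j+1})}\le m\Bigl(\frac2{\ell_1}+\frac{C\ell_d}{\ell_j}\Bigr)\le\eta\,\ell_j^{-1/2}.$$
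Thus $t(V_{j+1})\ge\ell_{j+1}/(2\log(1/p))$, which completes the induction.

Finally, $t(V_{d+1})=0$, so (1) gives $\eta\le\eta/2+mT/t(V_d)$. ∎

The lower bound on $T$ is trivial when $T>C_0\ell_d(\gamma)$, so that hypothesis may be ignored when bounding $T$. By monotonicity in the budgets, it is enough to treat $\alpha,\beta>0$.

*Case $k=0$.* Inequality (1) with $X=Q$ gives $\eta\le m(\alpha+\beta)$, which is false. No valid policy has finite expected cost.

*Case $k^\circ=k\ge1$.* Put $\gamma=\max\{\alpha,\beta\}$. Inequality (1) with $X=Q$ gives $t(X_1)\ge\ell_1(\gamma)/C$. Lemma A.3 with $V_j=X_j$ and $d=k$ yields $T\ge\ell_k(\gamma)/C$.

*Case $k^\circ=k-1$.* Put $\gamma=\alpha$ if $k=1$, and $\gamma=\max\{\alpha,e^{-1/\beta}\}$ if $k\ge2$. In both cases
$$\ell_k(\gamma)=\min\{\ell_k(\alpha),\ell_{k-1}(\beta)\}.$$
For $k\ge2$ we also have $\alpha+\beta\le2/\ell_1(\gamma)$.

A possible history ending outside $Q^\circ$ is an error under some hypothesis. Hence $p^{\,t(Q^\circ)}\le\alpha\le\gamma$. Lemma A.3 with $V_j=X^\circ_{j-1}$ and $d=k$ gives the claim.

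**Randomization.** Take a valid randomized policy with worst-case expected cost $J<\infty$. Conditional on its seed, sum over $h$ the expected cost divided by $J$, the error probability divided by $\alpha$, and the abstention probability divided by $\beta$. Omit terms with zero denominator, whose numerators vanish for almost every seed.

The sum has mean at most $3m$. Some seed therefore gives a deterministic $(3m\alpha,3m\beta)$-valid policy of cost at most $3mJ$. The deterministic lower bound applies to it. ∎

### A.5 Proof of the first-order law

#### Reduction to a subsystem

We first deduce the two limits from the existence of $\kappa(X)$. If $k=1$, then $\mathsf{AO}_{\alpha,0}=\Psi_Q(\alpha)$, since halting can be replaced by an arbitrary declaration.

Let $k\ge2$, $X=X_{k-1}$ and $\ell_j=\ell_j(\alpha)$. We claim that
$$\Psi_X(C\ell_k/\ell_{k-1})\le\mathsf{AO}_{\alpha,0}\le\Psi_X(1/\ell_{k-1})+C.\tag{2}$$
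For the upper bound, replace the first stage of Algorithm 1 by a nearly optimal $X$-policy with the same failure level.

For the lower bound, take a nearly optimal $(\alpha,0)$-valid policy. It has $T\le C\ell_k$, and (1) gives $t(X_1)\ge\ell_1/C$. Lemma A.3 then gives $t(X)\ge\ell_{k-1}/C$. Halting after $t(X)-1$ moves produces an $X$-policy of no greater cost. It fails with probability at most $\alpha+T/t(X)\le C\ell_k/\ell_{k-1}$.

Both outer terms of (2) equal $(\kappa(X)+o(1))\ell_k$. Theorem 3.1 shows that $\kappa(X)>0$.

A $(0,\beta)$-valid policy has $t(Q^\circ)=\infty$, so (1) gives $t(X_1^\circ)\ge\ell_1(\beta)/C$. The same argument therefore applies to the chain $X_j^\circ$. For $k^\circ=1$, use $\mathsf{AO}_{0,\beta}=\Psi_{Q^\circ}(\beta)$.

#### Existence of the limit

Fix $X$ with $q_0\in F(X)$, and let $\kappa=\liminf_{L\to\infty}\Psi_X(e^{-L})/L$. This is finite by Theorem 4.1.

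Fix $\delta\in(0,1/4)$. For arbitrarily large $L$ there is an $X$-policy, which we call the *script*, with failure probability at most $e^{-L}$ and expected cost at most $(\kappa+\delta)L$. We show that if such an $L$ is large enough, then for all large integers $r$,
$$\Psi_X\bigl((m+1)\varepsilon\bigr)\le r(\kappa+2\delta)L,\qquad\varepsilon=e^{-r(1-2\delta)L}.\tag{3}$$
By monotonicity of $\Psi_X$, the upper limit is then at most $(\kappa+2\delta)/(1-2\delta)$. Letting $\delta\to0$ finishes the proof. Below, $o(1)$ refers to $r\to\infty$ followed by $L\to\infty$.

**End components.** In a finite MDP, an *end component* is a strongly connected set of state–move pairs that contains the successor states of its moves. We use three standard facts (de Alfaro, 1997).

- Every end component lies in a maximal one, and distinct maximal ones share no state.
- Within an end component, a deterministic stationary policy reaches any prescribed state in bounded expected time.
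- Call a move *transient* if it belongs to no end component. The expected number of transient moves is bounded uniformly over policies.

For the last fact, contract each maximal end component and delete its moves. The resulting finite MDP has no end component, so its running time has a geometric tail uniformly over policies.

For sets $S\neq\varnothing$ and $U$ of hypotheses, define an MDP $\mathcal M(S,U)$. Its states are the $q\in X$ with $S\subseteq H(q)$. Its moves are those that are safe for $U\cap H(q)$ and uninformative for $S$, with the common law of $S$. Live sets only shrink, so the live set is constant on each end component.

**Construction.** The new policy runs two elimination rules on everything it observes. One maintains $S$ with threshold $1/L$. The other maintains $U$ with threshold $\varepsilon$. Both start from all hypotheses.

The script is performed in at most $B=\lceil L^{3/4}\rceil$ blocks of $b=\lceil L^{1/2}\rceil$ moves. Suppose block $i$ starts at $q$. Let $E_i$ be the maximal end component of the current $\mathcal M(S,U)$ containing $q$, or the empty set if there is none. The *head* of the block is its longest initial segment of moves in $E_i$.

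A *rehearsal* follows the script through the head and then steers back to $q$ within $E_i$. The policy makes $r$ rehearsals and then performs the block. Only the outcomes of the performance are appended to the script's history.

The policy *aborts* if any of the following occurs:

- the script halts without a declaration, or exhausts its $B$ blocks;
- $S$ becomes empty;
- $\lceil rL^{3/2}\rceil$ moves have been made;
- the next move to be performed is unsafe for $U$.

It then runs confirmation from the current pair $(q,U)$ at failure level $\varepsilon$. This costs at most $CrL$.

**Reliability.** Moves of $E_i$ remain safe when $U$ shrinks. Hence every move before an abort is safe for $U$, and $(q,U)$ stays solvable. Failure under $h$ requires either that $h$ leaves $U$ or that the final confirmation fails. The probability is at most $(m+1)\varepsilon$.

**Cost.** Fix the true hypothesis $h$. The performances form an initial segment of a run of the script under $\mathbb P_h$. For the analysis, imagine that a block begun with $h\in S$ is completed even if an abort interrupts it.

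Given the past $\mathcal G_i$ at the start of such a block, its rehearsals are independent and identically distributed. Their heads have the same law as the head of the performance. The total expected cost of these blocks is therefore at most
$$(r+1)(\kappa+\delta)L+CrB.$$
The hypothesis $h$ leaves $S$ with probability at most $m/L$. By the cap on moves, the other blocks contribute at most $CrL^{1/2}$. Thus the total expected cost is at most
$$rL\bigl(\kappa+\delta+o(1)+C\,\mathbb P_h(\text{abort})\bigr).$$

The first three causes of an abort have probability $o(1)$, by the script's reliability, Lemma A.2 and Markov's inequality. It remains to bound the fourth.

Let $\lambda_g$ be the log-likelihood ratio of $h$ to $g$ along the script's history, and put
$$D=\{g\text{ live}:\lambda_g\le(1-\delta)L\}.$$
We show that, with probability $1-o(1)$, every script move is safe for $D$ and $U\subseteq D$ whenever a move is about to be performed.

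**Script moves are safe for $D$.** Let $w$ range over the histories at which the script first makes a move unsafe for $D$. These are disjoint events. For each $w$, some outcome leads to an unsolvable pair $(q',D')$. Each $g\in D'$ gives the extended history probability at least $pe^{-(1-\delta)L}\mathbb P_h(w)$. Summing failure probabilities gives
$$me^{-L}\ge\eta p\,e^{-(1-\delta)L}\sum_w\mathbb P_h(w).$$
Hence $\sum_w\mathbb P_h(w)\le Ce^{-\delta L}$.

**The inclusion $U\subseteq D$.** Fix $g$. If block $i$ begins with $g$ live and $h\in S$, let $\xi_i$ be the increment of $\lambda_g$ over the head of its performance. Otherwise put $\xi_i=0$.

The hypothesis $g$ stays live in $E_i$, so $|\xi_i|\le Cb$. Also $\mu_i=\mathbb E_h[\xi_i\mid\mathcal G_i]\ge0$, since it is an expected sum of relative entropies. Each of the following statements holds with probability $1-o(1)$.

(a) *For all $n\le B$, $\bigl|\sum_{i\le n}(\xi_i-\mu_i)\bigr|\le L^{9/10}$.*

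This is the martingale maximal inequality, with total variance at most $CBb^2=O(L^{7/4})$.

(b) *In each block begun with $g$ live and $h\in S$, the rehearsals contribute at least $r(\mu_i-1)$ to the log-likelihood ratio of $h$ to $g$.*

The contribution of one rehearsal is integrable. Its mean is at least $\mu_i$, because steering adds a nonnegative expected sum of relative entropies. For fixed $L$, only finitely many rehearsal laws can occur and there are at most $B$ blocks. The law of large numbers as $r\to\infty$ gives the claim.

(c) *At most $L^{1/4}$ blocks completed before an abort differ from their heads.*

End an *epoch* at each move that is informative for $S$ or changes $S$ or $U$. By Lemma A.2, with probability $1-O(1/L)$, the hypothesis $h$ stays in $S$ and there are at most $n^*=C\log L$ epochs.

While $h\in S$, each epoch, apart from its last move, is a run of one MDP $\mathcal M(S,U)$. The first $n^*$ such epochs contain at most $Cn^*$ transient moves in expectation.

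Consider a completed block that contains no end of an epoch, its rehearsals included. If it differs from its head, its first move outside $E_i$ is a move of $\mathcal M(S,U)$. By the choice and maximality of $E_i$, that move is transient. So the number of blocks differing from their heads is at most the number of epochs plus the number of transient moves. Markov's inequality proves (c).

Now assume (a)–(c) for every $g$, and assume that $h$ stays in $S$ and $U$. Suppose a move of block $n$ is about to be performed, and $g$ is live but not in $D$. By (c),
$$(1-\delta)L<\lambda_g\le\sum_{i<n}\xi_i+Cb(L^{1/4}+1).$$
By (a) and $\mu_n\ge0$,
$$\sum_{i\le n}\mu_i\ge(1-\delta)L-L^{9/10}-CL^{3/4}.$$
By (b), the log-likelihood ratio of $h$ to $g$ over all observations is at least
$$\lambda_g+r\Bigl(\sum_{i\le n}\mu_i-B\Bigr)>r(1-2\delta)L=\log(1/\varepsilon)$$
for large $L$. Since $h\in U$, it follows that $g\notin U$.

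Thus $U\subseteq D$, and a move safe for $D$ is safe for $U$. The abort probability is $o(1)$, which proves (3). ∎

### A.6 Proofs for the exactly solvable systems

*Proof of Proposition 5.1.* For single-use tests, call a nonterminal configuration *open* if no answer has been positive. An open configuration has at least two live hypotheses.

Let $W_i$ consist of the right terminals, the nonterminal configurations with one live hypothesis, and the open configurations with at least $i$ questions left. A $W_i$-policy cannot declare at an open configuration, so it needs a positive answer. It may ask a question exactly when at least $i+1$ remain. In that case, sensing for a long time and asking about the most likely hypothesis succeeds with probability tending to one. Hence $F(W_i)=W_{i+1}$.

We have $Q^\circ=W_0$. Also $X_1=W_0$ in variant A and $X_1=W_1$ in variant B. This gives the depths.

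In variant A with $n\ge1$, we have $X_{k-1}=W_{n-1}$. Success within this set requires the first question to name the true hypothesis, and that suffices. Up to an additive constant, $\Psi_{X_{k-1}}$ is therefore the cost of sequential identification with the sensor alone. This is also true for $n=0$. That cost is asymptotic to $\log(1/\varepsilon)/\min_{h\ne g}D_{\rm KL}(P_h\|P_g)$ by the classical theory (Chernoff, 1959). Apply Theorem 3.3.

For one-way search, define $W_i$ in the same way, using the stations $j\ge i$ with both types live as its open configurations. Then $X_1=Q^\circ=W_1$. Within $W_i$, success under both types requires looking at stations of both parities. This is possible exactly from stations $j\ge i+1$, where it succeeds with probability tending to one. Again $F(W_i)=W_{i+1}$. ∎

*Proof of Proposition 5.2.* By Theorem 3.1, $\mathsf{AO}_{0,0}<\infty$ implies $k=\infty$.

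In case 1, each failure probability is $0$ or $1$. So $k\ge1$ implies $\mathsf{AO}_{0,0}<\infty$.

In case 2, suppose $k\ge2$ and fix $h$. In the ordinary finite MDP formed by the $X_1$-moves under $h$, reaching a right terminal has value one. A deterministic stationary policy therefore reaches one almost surely, in finite expected time. This property depends only on the supports of the $X_1$-moves, which are the same for all hypotheses. So $\mathsf{AO}_{0,0}<\infty$.

In case 3, a nonterminal configuration is determined by its live set, and a policy for $q_0$ can be run from any subset. If $k\ge2$, this shows first that every nonterminal configuration lies in $X_1$, and then that every one lies in $X_2$. Hence $X_2=X_1$ and $k=\infty$. ∎

*Proof of Proposition 5.3.* A hidden flag is initially on. There are two unit-cost actions.

- *Wait* returns a blank. Under hypothesis $h\in\{0,1\}$, a flag that is on stays on with probability $x_h$, where $x_0=1/2$ and $x_1=2^{-1-1/s}$. A flag that is off stays off.
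- *Fire* returns a bang if the flag is on, after which every action returns a blank. Otherwise it returns a click and turns the flag on.

For the upper bound, put $n=\lceil s\log_2(2\log(1/\alpha)/\alpha)\rceil$. Play $u=\lceil2^n\log(1/\alpha)\rceil$ rounds, each consisting of $n$ waits and one fire. Declare $0$ if and only if a bang occurs. The two error probabilities are at most $(1-2^{-n})^u\le\alpha$ and $ux_1^n\le\alpha$. The cost is $u(n+1)=\alpha^{-s+o(1)}$.

For the lower bound, let $\alpha\le1/4$ and $n=\lfloor s\log_2(1/(4\alpha))\rfloor$. Call a bang *late* if it follows more than $n$ consecutive waits. Every click is at least as likely under $1$ as under $0$. So each transcript without a late bang satisfies
$$\mathbb P_1\ge2^{-n/s}\,\mathbb P_0\ge4\alpha\,\mathbb P_0.$$
Validity under $1$ gives $\mathbb P_0(\text{declare }0,\ \text{no late bang})\le1/4$. Validity under $0$ then gives $\mathbb P_0(\text{late bang})\ge1/2$.

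Under $0$, each action produces a late bang with conditional probability at most $2^{-n}$. The expected cost is therefore at least $2^{n-1}\ge\alpha^{-s}/C$. ∎
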